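# On the Support of Least Favorable Priors: A Short Proof by Reweighting

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the structure theorem of Dytso, Bustin, Poor, and Shamai for priors that maximize the minimum mean square error (MMSE) over a compact subset of $\mathbb{R}^n$. The key step is one inequality, valid for every channel: reweighting a prior by the square root of the risk of its own conditional mean raises the MMSE by at least the variance of that square root. The risk of a least favorable prior is therefore almost surely constant. If the risk functions are real-analytic near the input set and nowhere locally constant, it follows that a least favorable prior exists and that its support is nowhere dense, has Lebesgue measure zero, and is finite when $n=1$. The proof uses no derivative of the MMSE, no minimax theorem, and no densities.**

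**The accompanying necessary and sufficient conditions for optimality are obtained from Fatou's lemma. Their integrated form holds for every channel once the conditional mean is suitably chosen on null sets, and their pointwise form holds under absolute continuity. Examples show where the original statements need additional hypotheses. In particular, existence can fail for a discontinuous channel.**

## I. Introduction

Let an input $\mathbf{X}\sim P$ take values in a nonempty compact set $\mathsf{S}\subset\mathbb{R}^n$, and let $\mathbf{Y}\in\mathbb{R}^k$ be the output of a fixed channel. The *minimum mean square error* (MMSE) of the prior $P$ is

$$\mathrm{mmse}(P)\triangleq\inf_{f}\ \mathbb{E}_P\left[\|\mathbf{X}-f(\mathbf{Y})\|^2\right],\tag{1}$$

where $f$ ranges over all Borel maps from $\mathbb{R}^k$ to $\mathbb{R}^n$. A prior that maximizes (1) is called *least favorable*. Such priors are the usual route to minimax estimators, and knowing that their support is small is the first step in computing them.

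The main result of Dytso, Bustin, Poor, and Shamai [1, Theorem 6 and Propositions 1 and 2] characterizes these priors and shows that, under an analyticity assumption, their support is a nowhere dense null set. Its conclusion about the support rests on a single fact: the risk of the conditional mean is constant on the support. We derive this fact from the Cauchy–Schwarz inequality, by writing down a better prior whenever it fails.

### A. Past Work

The constancy of the risk on the support of a least favorable prior goes back to Wald [2]. Ghosh [3] and Kempthorne [4] combined it with analyticity to obtain finite support in one dimension. Small Gaussian problems were solved in [5] and [6], and a textbook account of the scalar Gaussian case is [7, Proposition 4.19]. Lower bounds on the size of the support in Gaussian noise appear in [8].

The proofs known to us first bound the risk on all of $\mathsf{S}$ and then deduce constancy by averaging. The bound comes either from a minimax theorem or, as in [1], from differentiating the MMSE with respect to the prior. In contrast, our proof of the support theorem never needs this bound.

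The square-root weight is borrowed from optimal experimental design, where Fellman [9] and Torsney [10] showed that a multiplicative update with exponent $1/2$ is monotone; see Yu [11] for a general theory. Iterative methods for least favorable priors are given in [4], [12], and [13], the last of which also uses multiplicative updates. We are not aware of an earlier statement of Theorem 2 below, or of such an inequality being used to prove the support theorem.

The remaining ingredients are known ideas, and we include their short proofs. Theorem 3 is an envelope argument of the kind used by Danskin [14] and by Verdú and Poor [15]. Existence follows the semicontinuity argument of Wu and Verdú [16]. The measure-zero part of Lemma 1 follows Mityagin [17].

### B. Outline and Paper Contributions

1) Section II recalls two identities for the conditional mean.
2) Section III compares the MMSE at different priors, for an arbitrary channel:
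   - Theorem 2 is the reweighting inequality; and
   - Theorem 3 recovers the derivative formula of [1, Theorem 3] and specifies its meaning when the conditional mean is not unique.
3) Section IV maximizes the MMSE:
   - Theorem 4 is the support theorem for analytic, nowhere locally constant risk functions. Its proof does not use Theorem 3;
   - Theorem 5 gives the optimality conditions;
   - Section IV-C shows that the statements in [1], read for completely arbitrary channels and compact sets, are false or ambiguous without the qualifications made here; and
   - Section IV-D checks the hypotheses for Gaussian and Poisson noise.
4) Section V concludes.

The moment-constrained problems and the explicit thresholds in [1] are not treated.

### C. Notation

- A *prior* is a Borel probability measure on $\mathsf{S}$. Its support $\mathcal{E}(P)$ is the smallest closed set of probability one.
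- The channel is a Borel kernel $\mathbf{x}\mapsto W_{\mathbf{x}}$, and $PW$ is the law of $\mathbf{Y}$ when $\mathbf{X}\sim P$.
- The *risk* and the *average risk* of an estimator $f$ are
$$R_f(\mathbf{x})\triangleq\int\|\mathbf{x}-f(\mathbf{y})\|^2\,\mathrm{d}W_{\mathbf{x}}(\mathbf{y}),\qquad L(P,f)\triangleq\int R_f\,\mathrm{d}P.$$
- A *Bayes estimator* for $P$ is any Borel version $f_P$ of $\mathbb{E}_P[\mathbf{X}|\mathbf{Y}=\cdot\,]$. We write $g_P\triangleq R_{f_P}$ for its risk.
- The supremum of (1) over all priors is denoted by $M$.

## II. The MMSE

A Bayes estimator is determined only $PW$-almost everywhere. Since $\mathsf{S}$ is bounded, it can always be chosen to be bounded. We use two standard properties of conditional expectation.

**Theorem 1.** (Projection Identities.) *Let $f_P$ be a Bayes estimator for $P$.*

1) (Orthogonality.) *For every $h\in L^2(PW)$,*
$$\mathbb{E}_P\left[(\mathbf{X}-f_P(\mathbf{Y}))^Th(\mathbf{Y})\right]=0.\tag{2}$$
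2) (Pythagorean Identity.) *For every estimator $h$,*
$$L(P,h)=\mathrm{mmse}(P)+\int\|h-f_P\|^2\,\mathrm{d}(PW).\tag{3}$$

In particular, $\int g_P\,\mathrm{d}P=\mathrm{mmse}(P)$.

## III. Behavior of the MMSE Under a Change of the Prior

The channel is arbitrary throughout this section.

### A. Reweighting

**Theorem 2.** (Square-Root Reweighting.) *Let $\mathrm{mmse}(P)>0$, and define a prior $P^+$ by*

$$\mathrm{d}P^+\triangleq\frac{\sqrt{g_P}}{c}\,\mathrm{d}P,\qquad c\triangleq\int\sqrt{g_P}\,\mathrm{d}P.$$

*Then*

$$\mathrm{mmse}(P^+)\ \ge\ \mathrm{mmse}(P)+\mathrm{Var}_P\left(\sqrt{g_P}\right).\tag{4}$$

*Proof:* We have $0<c<\infty$ because $0<\int g_P\,\mathrm{d}P<\infty$. Let $h$ be a bounded Bayes estimator for $P^+$. Then

$$\begin{aligned}
\mathrm{mmse}(P)&\overset{a)}{=}\mathbb{E}_P\left[(\mathbf{X}-f_P(\mathbf{Y}))^T(\mathbf{X}-h(\mathbf{Y}))\right]\\
&\overset{b)}{\le}\int\sqrt{g_P}\sqrt{R_h}\,\mathrm{d}P
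\ =\ c\int\sqrt{R_h}\,\mathrm{d}P^+
\ \overset{c)}{\le}\ c\sqrt{\mathrm{mmse}(P^+)},
\end{aligned}\tag{5}$$

where a) is (2) applied to $f_P-h$; b) is the Cauchy–Schwarz inequality conditionally on $\mathbf{X}$; and c) is the Cauchy–Schwarz inequality under $P^+$.

Hence $2\,\mathrm{mmse}(P)\le c^2+\mathrm{mmse}(P^+)$. This is (4), since $\mathrm{Var}_P(\sqrt{g_P})=\mathrm{mmse}(P)-c^2$. ∎

### B. Mixing

Reweighting never leaves the support of $P$. To compare $P$ with an arbitrary prior $Q$, define

$$\mathrm{mmse}_Q(P)\triangleq\inf\left\{L(Q,f): f\text{ is a Bayes estimator for }P\right\}.\tag{6}$$

If $QW\ll PW$, all these estimators have the same average risk under $Q$, and (6) is the quantity $\mathbb{E}_Q[\|\mathbf{X}-f_P(\mathbf{Y})\|^2]$ used in [1]. Otherwise that expression depends on the choice of $f_P$, and (6) selects the correct value.

**Theorem 3.** (Directional Derivative.) *For any priors $P$ and $Q$, with $P_t\triangleq(1-t)P+tQ$,*

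$$\lim_{t\downarrow0}\frac{\mathrm{mmse}(P_t)-\mathrm{mmse}(P)}{t}=\mathrm{mmse}_Q(P)-\mathrm{mmse}(P).\tag{7}$$

*Proof:* Let $p$ and $q=1-p$ be $[0,1]$-valued densities of $PW$ and $QW$ with respect to $PW+QW$. For $0<t<1$, Bayes' rule shows that

$$h_t\triangleq\frac{(1-t)p\,f_P+tq\,f_Q}{(1-t)p+tq}$$

is a Bayes estimator for $P_t$. As $t\downarrow0$, it converges pointwise to the estimator $h_0$ that equals $f_P$ on $\{p>0\}$ and $f_Q$ on $\{p=0\}$. This limit is a Bayes estimator for $P$. Now

$$L(Q,h_t)\overset{a)}{\le}\frac{\mathrm{mmse}(P_t)-(1-t)\,\mathrm{mmse}(P)}{t}\overset{b)}{\le}\mathrm{mmse}_Q(P)\le L(Q,h_0),\tag{8}$$

where a) holds because $\mathrm{mmse}(P_t)=(1-t)L(P,h_t)+tL(Q,h_t)$ and $L(P,h_t)\ge\mathrm{mmse}(P)$; and b) holds because every Bayes estimator for $P$ is a competitor under $P_t$.

By Fatou's lemma, $L(Q,h_0)\le\liminf_{t\downarrow0}L(Q,h_t)$. The quotient in (8) therefore tends to $\mathrm{mmse}_Q(P)$, which is (7). ∎

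Compactness is not needed for Theorem 3. If $P$ and $Q$ are distributions on $\mathbb{R}^n$ with finite MMSE, their posteriors have finite second moments almost everywhere. The proof is then unchanged, with the value $+\infty$ allowed in (7).

## IV. Maximization of the MMSE

### A. Level Sets of Analytic Functions

**Lemma 1.** *Let $u$ be real-analytic on an open set $U\subseteq\mathbb{R}^n$ and constant on no connected component of $U$. Any compact set $K\subset U$ on which $u$ is constant is nowhere dense and has Lebesgue measure zero. If $n=1$, then $K$ is finite.*

*Proof:* We may assume that $u=0$ on $K$. At each $\mathbf{x}\in K$ some derivative of $u$ is nonzero. Otherwise $u$ would vanish near $\mathbf{x}$, and hence on a whole component of $U$. Choosing such a derivative of lowest order shows that $\mathbf{x}$ belongs to one of the countably many sets

$$\{\partial^\alpha u=0,\ \nabla\partial^\alpha u\neq\mathbf{0}\}.$$

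By the implicit function theorem, each of these is a smooth hypersurface and so is null. Thus $K$ is null. Being closed with empty interior, it is nowhere dense.

If $n=1$, the first nonzero Taylor coefficient shows that every point of $K$ is isolated, so the compact set $K$ is finite. ∎

### B. Bounded Input: General Case

**Proposition 1.** (Existence.) *A least favorable prior exists under either of the following conditions:*

1) *every prior has a Bayes estimator whose risk is continuous on $\mathsf{S}$; or*
2) *the channel is weakly continuous, that is, $\mathbf{x}\mapsto\int\varphi\,\mathrm{d}W_{\mathbf{x}}$ is continuous for every bounded continuous $\varphi$.*

*Proof:* The priors on a compact set form a weakly sequentially compact set, so some maximizing sequence $P_j$ converges weakly to a prior $P$. For every estimator $f$ with continuous risk,

$$M=\lim_j\mathrm{mmse}(P_j)\le\lim_j\int R_f\,\mathrm{d}P_j=L(P,f).\tag{9}$$

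Under 1), take $f=f_P$ to obtain $M\le\mathrm{mmse}(P)$.

Under 2), expanding the square shows that every bounded continuous $f$ has continuous risk. Such $f$ are dense in $L^2(PW)$, so (3) and (9) again give $M\le\mathrm{mmse}(P)$. ∎

Condition 2) covers every channel with independent additive noise.

**Proposition 2.** (Constant Risk.) *For any channel, any least favorable prior $P$, and any choice of $f_P$, we have $g_P=M$ $P$-almost everywhere. If $g_P$ is continuous, then $g_P=M$ on all of $\mathcal{E}(P)$.*

*Proof:* If $M=0$, then $g_P=0$ almost everywhere. If $M>0$, then $\mathrm{mmse}(P^+)\le\mathrm{mmse}(P)$, and (4) forces $\mathrm{Var}_P(\sqrt{g_P})=0$. So $g_P$ is almost everywhere equal to its mean $M$.

When $g_P$ is continuous, the set $\{g_P=M\}$ is closed and has probability one, so it contains $\mathcal{E}(P)$. ∎

**Theorem 4.** (Structure of the Support.) *Suppose that, for every prior $P$, the estimator $f_P$ can be chosen so that $g_P$ extends to a real-analytic function on an open set $U\supseteq\mathsf{S}$ and the extension is constant on no connected component of $U$. Then a least favorable prior exists, and every least favorable prior $P^\star$ has the following properties:*

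- *$\mathcal{E}(P^\star)$ is nowhere dense in $\mathbb{R}^n$ and has Lebesgue measure zero; and*
- *if $n=1$, then $\mathcal{E}(P^\star)$ is finite.*

*Proof:* Each $g_P$ is continuous, so Proposition 1 gives existence. By Proposition 2, $g_{P^\star}$ is constant on the compact set $\mathcal{E}(P^\star)$. Apply Lemma 1. ∎

For connected $\mathsf{S}$, the hypothesis follows from that of [1, Proposition 2], namely that $g_P$ is analytic and non-constant on $\mathsf{S}$. Indeed, one can take $U$ to be the component of the domain of analyticity that contains $\mathsf{S}$. No further assumption on the channel is made.

If $\mathsf{S}$ is the closure of its interior, its nonempty relatively open subsets have positive measure. The support is then also nowhere dense relative to $\mathsf{S}$.

**Theorem 5.** (Optimality Conditions.) *Let $P$ be a prior.*

1) *For any channel, $P$ is least favorable if and only if*
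$$\mathrm{mmse}_Q(P)\le\mathrm{mmse}(P)\quad\text{for every prior }Q.\tag{10}$$
2) *For any channel and any choice of $f_P$, the condition*
$$g_P(\mathbf{x})\le\mathrm{mmse}(P)\quad\text{for every }\mathbf{x}\in\mathsf{S}\tag{11}$$
*implies that $P$ is least favorable. It is also necessary if $W_{\mathbf{x}}\ll PW$ for every $\mathbf{x}\in\mathsf{S}$.*
3) *If (11) holds, it holds with equality $P$-almost everywhere, and on all of $\mathcal{E}(P)$ when $g_P$ is continuous.*

*Proof:* If $P$ is least favorable, the quotients in (7) are nonpositive, which gives (10). Conversely, (10) implies optimality because $\mathrm{mmse}(Q)\le\mathrm{mmse}_Q(P)$.

Integrating (11) against $Q$ gives (10). If $W_{\mathbf{x}}\ll PW$, then $\mathrm{mmse}_{\delta_{\mathbf{x}}}(P)=g_P(\mathbf{x})$, so (10) gives (11). Part 3) follows from part 2) and Proposition 2. ∎

The assumption $W_{\mathbf{x}}\ll PW$ says exactly that the number $g_P(\mathbf{x})$ does not depend on the choice of $f_P$.

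### C. The Role of the Hypotheses

Four qualifications above are absent from [1]. None of them can simply be removed.

**Example 1.** (Existence.) Let $\mathsf{S}=[0,1]$ and $Y=1_{\{X=1\}}$. A random variable with values in $[0,1)$ has variance strictly below $1/4$, so $\mathrm{mmse}(P)<1/4$ for every $P$. The uniform prior on $\{0,1-\epsilon\}$ has MMSE $(1-\epsilon)^2/4$. Thus $M=1/4$ is not attained, and the existence claim of [1, Theorem 6] does not hold for arbitrary channels. The MMSE is upper semicontinuous in the joint law of $(X,Y)$ [16], but here that law is not continuous in the prior.

**Example 2.** (Choice of the Estimator.) Let $\mathsf{S}=\{0,1\}$ and $Y=X$, so that every prior has MMSE zero and is least favorable. The estimator $f\equiv0$ is Bayes for $P=\delta_0$ and has risk $1$ at $x=1$, so (11) fails. For $Q=\delta_1$, both (7) and (10) would also fail if the infimum in (6) were replaced by $L(Q,f)$.

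The next two examples modify the classical Bernoulli problem [18]. Let $Y\sim\mathrm{Bernoulli}(x)$ for $x\in[0,1]$, and let $B$ be the $\mathrm{Beta}(\tfrac12,\tfrac12)$ prior. Then $f_B(y)=\tfrac14+\tfrac y2$ and

$$g_B(x)=(1-x)\left(x-\tfrac14\right)^2+x\left(x-\tfrac34\right)^2=\tfrac1{16}.$$

**Example 3.** (Equality on the Whole Support.) Change the channel at the single input $x=\tfrac14$, making $Y=0$ there. This leaves $f_B$ and $\mathrm{mmse}(B)$ unchanged, and (11) still holds. Hence $B$ is least favorable, yet $g_B(\tfrac14)=0$ at a point of its support.

**Example 4.** (Disconnected Input Sets.) Return to the Bernoulli channel and add an input $x=2$ that produces $Y=2$. Take $f_P(2)=2$ for every $P$. Each $g_P$ is a nonzero polynomial on $[0,1]$ and vanishes at $2$, so it is analytic and non-constant on $\mathsf{S}=[0,1]\cup\{2\}$. Nevertheless $B$ satisfies (11), so it is least favorable, and its support is $[0,1]$. Non-constancy on $\mathsf{S}$ as a whole is therefore not enough.

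### D. Bounded Input: Gaussian and Poisson Noise

**Proposition 3.** *The hypothesis of Theorem 4 holds in each of the following cases:*

- *$W_{\mathbf{x}}=\mathcal{N}(\mathbf{x},\mathbf{I})$ and $\mathsf{S}\subset\mathbb{R}^n$ is compact; or*
- *$W_x=\mathrm{Poisson}(x)$ and $\mathsf{S}\subset[0,\infty)$ is compact.*

*Proof:* Let $\mathsf{S}$ lie in the ball of radius $A$ about the origin, and choose $f_P$ with $\|f_P\|\le A$. In the two cases, respectively,

$$\begin{aligned}
g_P(\mathbf{x})&=\frac{1}{(2\pi)^{n/2}}\int\sum_{i=1}^n\big(x_i-f_{P,i}(\mathbf{y})\big)^2\,\mathrm{e}^{-\frac12\sum_j(y_j-x_j)^2}\,\mathrm{d}\mathbf{y},\\
g_P(x)&=\mathrm{e}^{-x}\sum_{y\ge0}\big(x-f_P(y)\big)^2\frac{x^y}{y!}.
\end{aligned}$$

Since $f_P$ is bounded, both expressions converge locally uniformly for complex arguments and define entire functions. Both are at least $(\|\mathbf{x}\|-A)^2$ at real points with $\|\mathbf{x}\|\ge A$, where we take $x\ge A$ in the Poisson case. Hence they are non-constant on $U=\mathbb{R}^n$. ∎

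## V. Conclusion

For compactly supported inputs and any channel, the inequality (5) forces the risk of a least favorable prior to be almost surely constant. For analytic, nowhere locally constant risk functions, the support theorem then follows from an elementary fact about level sets.

The argument is also quantitative. By (4), every prior satisfies

$$\mathrm{Var}_P\left(\sqrt{g_P}\right)\le M-\mathrm{mmse}(P),$$

so nearly least favorable priors have nearly constant risk in this sense. A natural next question is under what conditions, and how fast, the iteration $P\mapsto P^+$ drives the MMSE to $M$ from a prior of full support.

## References

[1] A. Dytso, R. Bustin, H. V. Poor, and S. Shamai (Shitz), "On the structure of the least favorable prior distributions," in *Proc. IEEE Int. Symp. Inf. Theory*, 2018. Statement numbers refer to the extended version, princeton.edu/~adytso/papers/LFDforMMSE.pdf.

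[2] A. Wald, *Statistical Decision Functions*. Wiley, 1950.

[3] M. N. Ghosh, "Uniform approximation of minimax point estimates," *Ann. Math. Statist.*, vol. 35, pp. 1031–1047, 1964.

[4] P. J. Kempthorne, "Numerical specification of discrete least favorable prior distributions," *SIAM J. Sci. Statist. Comput.*, vol. 8, pp. 171–184, 1987.

[5] G. Casella and W. E. Strawderman, "Estimating a bounded normal mean," *Ann. Statist.*, vol. 9, pp. 870–878, 1981.

[6] J. C. Berry, "Minimax estimation of a bounded normal mean vector," *J. Multivariate Anal.*, vol. 35, pp. 130–139, 1990.

[7] I. M. Johnstone, *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, 2019.

[8] L. Barletta and A. Dytso, "Fisher information and support complexity of Gaussian mixtures," arXiv:2610.21726, 2026.

[9] J. Fellman, "On the allocation of linear observations," *Soc. Sci. Fenn. Comment. Phys.-Math.*, vol. 44, pp. 27–78, 1974.

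[10] B. Torsney, "A moment inequality and monotonicity of an algorithm," in *Semi-Infinite Programming and Applications*, Lecture Notes in Economics and Mathematical Systems, vol. 215. Springer, 1983, pp. 249–260.

[11] Y. Yu, "Monotonic convergence of a general algorithm for computing optimal designs," *Ann. Statist.*, vol. 38, pp. 1593–1606, 2010.

[12] W. Nelson, "Minimax solution of statistical decision problems by iteration," *Ann. Math. Statist.*, vol. 37, pp. 1643–1657, 1966.

[13] J. L. Montiel Olea and E. Zubova, "Approximate minimax estimation of a bounded normal mean via stochastic mirror ascent," arXiv:2607.05350, 2026.

[14] J. M. Danskin, "The theory of max-min, with applications," *SIAM J. Appl. Math.*, vol. 14, pp. 641–664, 1966.

[15] S. Verdú and H. V. Poor, "On minimax robustness: A general approach and applications," *IEEE Trans. Inf. Theory*, vol. 30, pp. 328–340, 1984.

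[16] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inf. Theory*, vol. 58, pp. 1289–1301, 2012.

[17] B. S. Mityagin, "The zero set of a real analytic function," arXiv:1512.07276, 2015.

[18] J. L. Hodges, Jr. and E. L. Lehmann, "Some problems in minimax point estimation," *Ann. Math. Statist.*, vol. 21, pp. 182–197, 1950.
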